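# TIGHT BOUNDS FOR CRUDE SAMPLING IN STREAMING SUBSPACE EMBEDDINGS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Recent streaming algorithms for $L_p$ subspace embeddings reach input-sparsity time by discarding most rows after a crude test made of a few inner products. We study how many rows must survive when the test may be an arbitrary data structure.

We determine this tradeoff in the cell-probe model, for streams of $n=\mathrm{poly}(d)$ rows, polynomial space, entries bounded by a sufficiently large polynomial in $n$, and words slightly longer than an entry. Let $D=d^{\max(1,p/2)}$ and $1/\mathrm{poly}(n)\le\delta\le1/10$. If a discarded row may cost $qd$ reads, for a constant $q\ge1$, then the optimal number of surviving rows at failure probability $\delta$ is
$$\min\{n,\ D\,(D/\delta)^{p/\lfloor q\rfloor}\}$$
up to polylogarithmic factors. Thus a linear-time test keeps polynomially more rows than an optimal coreset, and extra time improves the exponent only when it pays for another whole inner product. For very long streams, algorithms that store few rows need $\Omega(d^2)$ amortized reads if they are deterministic, and $\Omega(d^{4/3}/\log d)$ if $p=\infty$. All lower bounds are unconditional.

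## 1 INTRODUCTION

When data arrive faster than they can be examined in detail, an algorithm has to decide cheaply which items to ignore. For a matrix $\mathbf A\in\mathbb R^{n\times d}$ presented row by row, the usual goal is an *$L_p$ subspace embedding*, a summary that approximates $\|\mathbf Av\|_p$ for every $v$. At constant accuracy, about $D:=d^{\max(1,p/2)}$ rescaled rows suffice, even if they are chosen online (Cohen et al., 2020; Woodruff & Yasuda, 2023). Choosing them, however, involves a $d\times d$ quadratic form that is expensive to evaluate at each arrival.

The framework of Anonymous (2026) avoids this cost by placing a *crude* sampler in front of a slower, refined one; see also Cohen-Addad et al. (2025). The crude sampler multiplies each row by a constant number of stored Gaussian test vectors and passes on $n^{1-\Omega(1)}$ rows. For $p<4$, the total time is $\mathcal O(\mathrm{nnz}(\mathbf A))$ plus the cost of the surviving rows.

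Gaussian tests are only one way to make this decision. A better test might use hashing, table lookups, or arithmetic on packed words. If it passed on only about $D$ rows, the refined stage would have little left to do. This leads to the following question:

*How many rows must a streaming algorithm keep if it spends only linear time on each row that it discards?*

### 1.1 Our Contributions

We answer this question up to polylogarithmic factors, when the entries are large enough.

**The model.** The stream has $n$ rows in $\{-M,\ldots,M\}^d$, and the memory has $S$ cells of $w$ bits. On each update, the algorithm receives the row, its index, and a fixed random string for free. It then reads and writes cells adaptively. Computation is free, and only the memory persists between updates. The initial memory may depend on the random string.

The final memory and the random string determine a function $F$. The algorithm *succeeds* if $\frac12\|\mathbf Av\|_p\le F(v)\le2\|\mathbf Av\|_p$ for all $v$. We require failure probability at most $\delta$ only on *admissible* streams, whose online condition number $\max_t\|\mathbf A_t\|_2\|\mathbf A_t^+\|_2$ is at most $nM$. Here $\mathbf A_t$ consists of the first $t$ rows.

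A *filter of time $\mathcal T$ and size $m$* is an algorithm for which, on every admissible stream, the expected number of updates that write to memory or read more than $\mathcal T$ cells is at most $m$. A crude sampler that rejects rows without writing, followed by any refined scheme, is a filter. The work done on surviving rows is unrestricted.

**The optimal tradeoff.** Our main result gives the best size at every linear time budget.

**Theorem 1.1.** *Fix $p\in[1,\infty)$, $q\ge0$ and $c\ge3$. Let $C$ be a sufficiently large integer constant and let $d$ be sufficiently large. Suppose that $2D\le n\le d^c$, $n^{-c}\le\delta\le\frac1{10}$, $M=n^C$, $S=\lceil n^c\rceil$, and $w=\lceil\log M+5\log(n/\delta)\rceil$. Up to $\mathrm{polylog}(d)$ factors, the smallest size of a filter of time $qd$ is*
$$\min\left\{n,\ D\,(D/\delta)^{p/\lfloor q\rfloor}\right\}$$
*if $q\ge1$, and $n$ if $q<1$.*

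| Time $qd$ per discarded row | Optimal size |
|---|---|
| $q<1$ | $n$ |
| $1\le q<2$ | $d^3$ |
| $2\le q<3$ | $d^2$ |
| $3\le q<4$ | $d^{5/3}$ |
| $Q\le q<Q+1$ | $d^{1+2/Q}$ |

Figure 1: Theorem 1.1 for $p=2$, constant $\delta$ and $n\ge d^3$, omitting polylogarithmic factors.

In particular, $2.99d$ reads give the same exponent as $2d$ reads. The theorem also explains the polynomial dependence on $n$ in crude sampling. This dependence can be removed when $\delta$ is constant. When $\delta=1/n$, a factor $n^{p/\lfloor q\rfloor}$ is unavoidable for $\lfloor q\rfloor>p$, and smaller budgets give no polynomial compression.

**Reads versus writes.** The lower bound follows from a statement about all streaming algorithms. Fix an integer $Q\ge0$ and $\eta\in(0,1)$. An update with $R$ reads and $W$ writes is *light* if
$$\left(\frac R{Q+1}+W\right)w\le(1-\eta)\,d\log M,$$
and *heavy* otherwise. Informally, a light update can afford neither to store the row nor to read $Q+1$ test vectors. We assume
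$$Q+8\le\frac{\eta d}4,\qquad M\ge n^{30/\eta},\qquad w\ge\frac{4(Q+1)}\eta\log(8S).\tag{1}$$

**Theorem 1.2.** *Let $p\in[1,\infty)$ and $\delta\in[0,\frac1{10}]$. Assume (1), and put $\lambda=(Q+1)(\log n)/\eta$. Let $m$ be an integer with $2D\le m\le n$ and*
$$\delta\,(m/D)^{Q/p}\le D\,\lambda^{-18Q-23p}.$$
*Every algorithm with failure probability $\delta$ makes at least $m/16$ heavy updates in expectation on some admissible stream.*

A rank-$k$ projection-cost preserving sketch in dimension $k+1$ preserves every $\|\mathbf Av\|_2$. The theorem therefore applies to those sketches too, with $p=2$ and $d=k+1$.

**A matching sampler.** Gaussian tests attain the bound for every finite $p$, including $p\ge4$.

**Theorem 1.3.** *Fix $p\in[1,\infty)$ and $\varepsilon\in(0,1)$. Let $1\le Q\le d\le n$, $\delta\in(0,\frac1{10}]$ and $w\ge\log M+5\log(n/\delta)$. Given a bound $\kappa$ on the online condition number, there is an online row sampler that outputs a $(1+\varepsilon)$-$L_p$ subspace embedding with probability $1-\delta$. On all but*
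$$m=D\,(D/\delta)^{p/Q}\,\mathrm{polylog}(nM\kappa/\delta)$$
*rows $a$, it reads at most $Q\cdot\mathrm{nnz}(a)$ cells and writes none. It uses $\mathcal O(d\min(m,n))$ cells.*

**Superlinear lower bounds.** We also identify three settings in which linear time is impossible. Say that an update *stores* its row if it writes more than $d/8$ cells.

**Theorem 1.4.** *Fix $p$, let $d$ be sufficiently large, and let $M=n^{60}$, $\log M\le w\le2\log M$ and $\delta\le\frac1{10}$.*

1. *If $p<\infty$, $n=2^{\lceil\log^2d\rceil}$ and $S=\mathrm{poly}(d)$, then a filter of size $D\,\mathrm{polylog}(d)$ needs time $\Omega(d\log d/\log\log d)$.*
2. *Suppose that $n\ge(8S)^d$ and that an algorithm stores at most $n/32$ rows in expectation on every admissible stream. On some admissible stream, its expected amortized number of reads is $\Omega(d^2)$ if $p<\infty$ and $\delta=0$, and $\Omega(d^{4/3}/\log d)$ if $p=\infty$.*

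The condition $n\ge(8S)^d$ holds for all large $n$ when $d$ is fixed and the space in words is polylogarithmic in $n$.

**Scope.** Some restriction on writes is necessary. With twice the space, any algorithm can buffer rows and process them in batches, using $\mathcal O(d)$ amortized probes. Our results are consistent with the amortized bounds of Anonymous (2026), and they do not address clustering or small entries.

**Earlier work.** Cohen et al. (2020) bound the number of rows kept by online spectral sampling, regardless of time. Nelson & Nguyễn (2014) trade sparsity against dimension for oblivious linear embeddings, and Larsen et al. (2015) bound the update time of nonadaptive turnstile algorithms. The lower bounds of Jiang et al. (2023) for dynamic regression are conditional. Jayaram et al. (2024) study streaming with few state changes. We know of no earlier unconditional tradeoff between decision time and sample size for subspace embeddings.

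Our proof uses the simulation of probes by asymmetric communication from Miltersen et al. (1998). Their subspace membership problem over $\mathbb F_2$ is the closest predecessor of our problem. Long words were used to obtain large cell-probe bounds by Miltersen (1995) and Clifford et al. (2015). Our new ingredient is a bound for *approximate* real membership, with a sharp communication constant and a sharp error exponent.

## 2 FRAMEWORK FOR THE LOWER BOUND

Consider rows that lie near a hidden subspace. We form about $D$ blocks of $B$ rows, and give each block its own $Q+1$ directions normal to the subspace. Most rows deviate by at most $1$ in these directions. A single row that deviates by $K\approx B^{1/p}$ changes the answer, so the algorithm must notice it.

With $Q$ Gaussian tests, such a row goes unnoticed with probability about $K^{-Q}$. We show that no light update does much better. Summing over the blocks gives $\delta\gtrsim DK^{-Q}$. Most updates can therefore be light only if $B\gtrsim(D/\delta)^{p/Q}$.

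> (1) Hide one far row in each block with probability $1/2$.
>
> (2) Simulate a light update by a protocol between the row and the memory.
>
> (3) Show that the protocol sometimes treats a far row as near, so that the memory loses the hidden bit.

Figure 2: Outline of the lower bound.

## 3 DISTINGUISHING NEAR AND FAR VECTORS

Let $r,k\ge1$ be integers, $K\ge20$ and $L>0$. Define
$$\ell=10r\lceil\log(rK)\rceil,\qquad H=9\ell,\qquad\Lambda=H^{r+1}K^{r-1},\tag{2}$$
and let $M\ge HK$. Bob receives $\mathbf Y\in\mathbb R^{r\times k}$ from a distribution $\mu$ with density at most $L^{-rk}$. Alice receives $(x,z)$, where $x$ is uniform in $I=[-\frac12,\frac12]^k$ and $z=\mathbf Yx+e$. In the *near* case, $e$ is uniform in the unit ball. In the *far* case, it is uniform in the shell $K\le|e|\le HK$. The variables $\mathbf Y,x,e$ are independent.

**Theorem 3.1.** *Consider a deterministic protocol in which Alice rejects whenever $|z|>M$. Suppose that on the path to each accepting leaf $\tau$, Alice sends $a_\tau$ bits and Bob sends $b_\tau$ bits, where*
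$$a_\tau+\frac{b_\tau}r\le k\log\frac L{80K}-(r+6)\log M.\tag{3}$$
*Then $\Pr_{\rm near}[\text{accept}]\le\Lambda\cdot\Pr_{\rm far}[\text{accept}]+0.01$.*

Intuitively, Bob has too few bits to describe $\mathbf Y$ in all $r$ directions. We split each transcript into pieces on which $\mathbf Yx$ remains smooth along some direction. Sliding the noise along that direction turns near inputs into far inputs. The sliding sweeps out a tube that fills roughly a $K^{-(r-1)}$ fraction of the shell. The proof is in Appendix B, and the reduction to streaming is in Appendix C.

## 4 AN OPTIMAL CRUDE SAMPLER

The upper bound mostly combines known tools. We use the online Lewis weights and the two independent samples of Woodruff & Yasuda (2023). We use a few Gaussian tests with polynomial oversampling, as in Li et al. (2013) and Anonymous (2026). To match the constant in the lower bound, each test coordinate must fit in one word. Since the rows are integral, it suffices to store the test vectors *modulo one*.

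With sufficiently large implied constants, set
$$T=\Theta\!\left(d\log\frac{nM\kappa}\delta\right),\qquad\alpha=\Theta\!\left(T^{\max(0,p/2-1)}\log^3\frac n\delta\right),\qquad K=6\left(\frac{20\alpha T}\delta\right)^{1/Q}.$$

**Algorithm 1** Crude sampling with $Q$ inner products

1. Set $\mathbf P\leftarrow(n\kappa)^{-2}\mathbb I$ and draw independent standard Gaussian vectors $g_1,\ldots,g_Q$.
2. Maintain $y_i=\mathbf P^{-1/2}g_i\bmod1$, truncated to $w$ bits per coordinate.
3. For each nonzero row $a$, draw independent uniform $u,u'\in[0,1]$.
   - Let $\widetilde Z=\max_i\mathrm{dist}(\langle y_i,a\rangle,\mathbb Z)$. If $\min(u,u')\ge\alpha(K\widetilde Z)^p$, discard $a$ and go to the next row.
   - Otherwise $a$ *passes*. Set $\omega=\min\{1,(a^\top\mathbf P^{-1}a)^{p/2}\}$ and $\pi=\min(1,\alpha\omega)$.
   - If $u<\pi$, add $\omega^{1-2/p}aa^\top/\pi$ to $\mathbf P$. If $u'<\pi$, output $a/\pi^{1/p}$.
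4. Once $m$ rows have passed, set every $y_i$ to zero, so that no further row passes.

A discarded row costs $\mathcal O(Q\cdot\mathrm{nnz}(a))$ operations. The analysis is in Appendix D.

## A PRELIMINARIES

We write $|\cdot|$ for the Euclidean norm and $\log$ for the base-two logarithm. All protocol rules are measurable. For $p=\infty$ we read $1/p$ as $0$. The first three statements are needed only for the upper bound.

**Fact A.1** (Martingale Chernoff bounds). *Let $X_t\in[0,1]$ be adapted, with conditional means $\mu_t$. For $x>0$, each of the inequalities $\sum X_t\le2\sum\mu_t+x$ and $\sum\mu_t\le2\sum X_t+2x$ fails with probability at most $e^{-x}$.*

**Theorem A.2** (Lieb's inequality; Tropp, 2012). *For a fixed symmetric $\mathbf Z$ and a bounded random symmetric $\mathbf X$, we have $\mathbb E\,\mathrm{tr}\exp(\mathbf Z+\mathbf X)\le\mathrm{tr}\exp(\mathbf Z+\ln\mathbb Ee^{\mathbf X})$.*

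**Theorem A.3** (Woodruff & Yasuda, 2023; 2024, Theorem 3.1). *Fix $p\in[1,\infty)$ and $\varepsilon\in(0,1)$. Let $\mathbf A'\in\mathbb R^{n'\times d}$ with $n'\ge d$. Suppose that positive weights $\omega_i$ sum to at most $T$, and that $3\omega_i$ is at least the $i$-th leverage score of $\mathrm{diag}(\omega)^{1/2-1/p}\mathbf A'$. Let $\alpha\ge C_{p,\varepsilon}T^{\max(0,p/2-1)}\log^3(n'/\delta)$. Keep each row independently with probability $\pi_i=\min(1,\alpha\omega_i)$ and scale it by $\pi_i^{-1/p}$. With probability $1-\delta$, the sample preserves every $\|\mathbf A'v\|_p^p$ within $1\pm\varepsilon$.*

For $p=2$ this is ordinary leverage score sampling. We also need many nearly orthogonal subspaces.

**Lemma A.4.** *For $r\le d'$ and any $N$, there are $\mathbf U_1,\ldots,\mathbf U_N\in\mathbb R^{d'\times r}$ with orthonormal columns such that $\|\mathbf U_i^\top\mathbf U_j\|_2\le6\sqrt{(r+\ln N)/d'}$ for $i\ne j$.*

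*Proof.* Choose the matrices independently and uniformly. For fixed unit vectors $g,g'$, we have $\Pr[|\langle\mathbf U_ig,\mathbf U_jg'\rangle|>t]\le2e^{-d't^2/2}$. The operator norm is at most twice the maximum over a $\frac14$-net of size at most $9^r$. For $t=3\sqrt{(r+\ln N)/d'}$, the union bound is $N^281^re^{-d't^2/2}<1$. □

## B THE COMMUNICATION LOWER BOUND

We use the notation of Section 3 and put $\theta=1/(16K)$.

### B.1 Spread Sets

**Definition B.1.** *Let $u\in\mathbb R^r$ be a unit vector and $h\in(0,1)$. A set $E$ with $\mu(E)>0$ is $(u,h)$-spread if*
$$\mu\{\mathbf Y\in E:\mathbf Y^\top g\in C\}\le h\,\mu(E)$$
*for every $g$ with $|\langle g,u\rangle|\ge\theta$ and every axis-parallel unit cube $C\subset\mathbb R^k$.*

We first decompose an arbitrary set into spread pieces. The greedy argument is modeled on the decomposition into dense parts in Göös et al. (2016).

**Lemma B.2.** *Every measurable set can be partitioned into finitely many sets $E$, each $(u_E,h)$-spread for some $u_E$, and a remainder of measure at most $(h\theta^kL^k)^{-r}$.*

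*Proof.* Let $E_0$ have measure greater than this bound. Given $E_i$ and $g_1,\ldots,g_i$ with $i<r$, choose a unit vector $u$ orthogonal to these vectors. If $E_i$ is $(u,h)$-spread, stop. Otherwise, there are $g_{i+1}$ with $|\langle g_{i+1},u\rangle|\ge\theta$ and a unit cube $C$ such that $E_{i+1}=\{\mathbf Y\in E_i:\mathbf Y^\top g_{i+1}\in C\}$ has measure greater than $h\mu(E_i)$.

Suppose that we reach $E_r$. Then $|\det(g_1,\ldots,g_r)|\ge\theta^r$, so $E_r$ has volume at most $\theta^{-rk}$. Hence $h^r\mu(E_0)<\mu(E_r)\le(\theta L)^{-rk}$, a contradiction. We thus find a spread set of measure at least $h^r\mu(E_0)$. Remove it and repeat. □

On a spread set, frequencies with a large component along $u$ are negligible.

**Lemma B.3.** *If $E$ is $(u,h)$-spread and $|\langle g,u\rangle|\ge\theta$, then*
$$\int_I\left|\mathbb E\left[e^{-2\pi i\langle g,\mathbf Yx\rangle}\mid\mathbf Y\in E\right]\right|^2dx\le5^kh.$$

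*Proof.* Bound the indicator of $I$ by $e^{\pi k/4}e^{-\pi|x|^2}$, expand the square, and integrate. This gives the upper bound $e^{\pi k/4}\,\mathbb E\,e^{-\pi|\mathbf Y^\top g-\mathbf Y'^\top g|^2}$, where $\mathbf Y,\mathbf Y'$ are independent samples conditioned on $E$. Fix $\mathbf Y'$ and tile $\mathbb R^k$ by unit cubes with a corner at $\mathbf Y'^\top g$. Each cube has probability at most $h$. The expectation is therefore at most $h\,(2\sum_{j\ge0}e^{-\pi j^2})^k\le2.1^kh$. Finally, $2.1e^{\pi/4}<5$. □

### B.2 Sliding the Noise

We next construct a combination of shifts that cancels the remaining frequencies.

**Lemma B.4.** *There are real numbers $c_j=c_{-j}$, with $c_0=1$ and $|c_j|\le1$, such that $\psi(t)=\sum_{j\in\mathbb Z}c_je^{2\pi ijt}$ vanishes on $[-\frac14,\frac14]$, $|\psi|\le2\ell$, and*
$$\sum_{|j|>2\ell}|c_j|(5K|j|)^r\le0.001.$$

*Proof.* Let $\psi$ be the $1$-periodic extension of the density of $\frac12+X_1+\cdots+X_\ell$, where the $X_i$ are independent and uniform on $[-\frac1{4\ell},\frac1{4\ell}]$. This density is supported on $[\frac14,\frac34]$ and is at most $2\ell$. Its coefficients satisfy
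$$|c_j|=\left|\frac{\sin(\pi j/2\ell)}{\pi j/2\ell}\right|^\ell\le\min\{1,(\ell/|j|)^\ell\}.$$
Comparison with an integral bounds the sum by
$$(5K\ell)^r\,\frac{4\ell\,2^{r-\ell}}{\ell-r-1}\le8(10K\ell)^r2^{-\ell}.$$
For $y=rK\ge20$ we have $10K\ell\le y^4$ and $2^{-\ell}\le y^{-10r}$. The sum is thus at most $8y^{-6}$. □

*Proof of Theorem 3.1.* Let $V$ be the volume of the unit ball in $\mathbb R^r$, and let $\Omega=I\times\{|z|\le M\}$. Each accepting leaf $\tau$ is a rectangle $X_\tau\times\mathcal Y_\tau$ with $X_\tau\subseteq\Omega$. Write $\mathrm{vol}(X_\tau)=\xi_\tau M^rV$. Then
$$\sum_\tau\xi_\tau\mu(\mathcal Y_\tau)\le1,\qquad\sum_\tau2^{-a_\tau}\mu(\mathcal Y_\tau)\le1,\qquad\sum_\tau2^{-b_\tau}\xi_\tau\le1.\tag{4}$$
Indeed, the first sum is the acceptance probability when Alice's input is independent of Bob's and uniform in $\Omega$. The other two are the acceptance probabilities when Alice's bits, or Bob's bits, are replaced by fair coins.

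Apply Lemma B.2 to each $\mathcal Y_\tau$, with $h_\tau=2^{-a_\tau}5^{-k}M^{-r-4}$.

**Remainders.** By (3), the remainder in $\mathcal Y_\tau$ has measure at most
$$\left(2^{a_\tau}M^{r+4}(80K/L)^k\right)^r\le2^{-b_\tau}M^{-2r}.$$
In the near case, Alice's input has density at most $1/V$ given $\mathbf Y$. So all remainders together contribute at most $\sum_\tau\xi_\tau M^r2^{-b_\tau}M^{-2r}\le1/M$ to the acceptance probability.

**Spread pieces.** For a piece $E\subseteq\mathcal Y_\tau$ and $y\in\mathbb R^r$, let
$$\phi_E(y)=\Pr_{\mathbf Y,x}[\mathbf Y\in E,\ (x,\mathbf Yx+y)\in X_\tau].$$
The sum of $\phi_E(y)$ over all pieces of all leaves is at most the acceptance probability with noise $y$. From now on, $e$ denotes near noise.

Let $f_x$ be the density of $\mathbf Yx+e$ given $\mathbf Y\in E$. For $s\in[2K,4K]$, put
$$\Delta(x,z)=\sum_jc_jf_x(z-jsu_E).$$
The Fourier transform of $\Delta$ in $z$ is $\psi(s\langle g,u_E\rangle)\widehat{f_x}(g)$, which vanishes when $|\langle g,u_E\rangle|\le\theta$. Moreover, $\widehat{f_x}$ is the product of the characteristic function in Lemma B.3 and the transform of the density of $e$. That density has squared $L_2$ norm $1/V$. By Plancherel's theorem and Lemma B.3,
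$$\int_I\int_{\mathbb R^r}\Delta^2\le(2\ell)^25^kh_\tau/V.$$
Cauchy–Schwarz now gives
$$\Big|\sum_jc_j\,\mathbb E_e\,\phi_E(e+jsu_E)\Big|=\mu(E)\Big|\int_{X_\tau}\Delta\Big|\le\frac{2\ell}{M^2}\,\mu(E)\sqrt{2^{-a_\tau}\xi_\tau}.$$
By (4) and Cauchy–Schwarz again, the right side sums over all pieces to at most $2\ell/M^2\le1/M$. We take $s$ uniform in $[2K,4K]$ and isolate $j=0$, obtaining
$$\Pr_{\rm near}[\text{accept}]\le\frac2M+\sum_{j\ne0}|c_j|\sum_E\mathbb E_{e,s}\,\phi_E(e+jsu_E).\tag{5}$$

**Comparison with far noise.** A line meets the unit ball in a segment of length at most $2$. Hence for $j\ne0$, the vector $e+jsu_E$ has density at most $1/(KV)$, whatever $u_E$ is.

For $1\le|j|\le2\ell$, this vector lies in the far shell, whose volume is at most $(HK)^rV$. The inner sum in (5) is then at most $H^rK^{r-1}\Pr_{\rm far}[\text{accept}]$. There are $4\ell\le H$ such indices.

For $|j|>2\ell$, the vector has norm at most $5K|j|$. Since $\sum_E\phi_E\le1$, the inner sum is at most $(5K|j|)^r$. Lemma B.4 bounds these terms by $0.001$ in total. As $M\ge HK\ge9000$, the theorem follows. □

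## C THE STREAMING LOWER BOUNDS

Throughout, assume (1), $n\ge2d$ and $\delta\le\frac1{10}$. In particular, $d\ge32$ and $n\ge64$. Set
$$r=Q+1,\qquad d'=\lfloor\eta d/4\rfloor,\qquad k=d-d',\qquad L=M/d^4.$$
All our streaming lower bounds follow from one lemma.

**Lemma C.1.** *Let $p\in[1,\infty]$, and let $N,B\ge1$ be integers with $d+NB\le n$. Put $K=20B^{1/p}$ and define $H,\Lambda$ by (2). Suppose that $\mathbf U_1,\ldots,\mathbf U_N\in\mathbb R^{d'\times r}$ have orthonormal columns and $\|\mathbf U_i^\top\mathbf U_j\|_2\le\gamma$ for $i\ne j$. If*
$$N^{1/p}\le d,\qquad\gamma N^{1/p}\le\frac1{20H},\qquad N\ge10\delta\Lambda,$$
*then every algorithm with failure probability $\delta$ makes at least $NB/4$ heavy updates in expectation on some admissible stream.*

### C.1 The Hard Distribution

Draw $\mathbf Y\in\mathbb R^{d'\times k}$ with independent $\mathcal N(0,L^2)$ entries, conditioned on $\|\mathbf Y\|_F\le dL$. By Markov's inequality, the conditioning event has probability at least $3/4$.

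The stream consists of the $d$ standard basis vectors, then $N$ blocks of $B$ rows, then zero rows. For block $j$, independently draw a uniform position $i_j\in[B]$ and a uniform bit $\beta_j$. Each row of the block is obtained by rounding
$$\big(Mx,\ d^2(\mathbf Yx+\mathbf U_je)\big)$$
to the nearest integer vector, with fresh $x$ and $e$. Here $x$ is uniform in $I$. The noise $e$ is far at position $i_j$ if $\beta_j=1$, and near in all other cases.

We have $K\le20n$, $rK\le n^3$, and $H\le360r\log n$. Thus $d^2HK\le n^8\le M/2$. Also $d^2|\mathbf Yx|\le M/2$, so all entries are in range. Every prefix has nonzero singular values in $[1,nM]$, so the stream is admissible.

We first show that a correct answer reveals all the hidden bits.

**Lemma C.2.** *There is a rule that recovers every $\beta_j$ from $\mathbf Y$ and any successful output $F$.*

*Proof.* For a unit vector $g$ in the range of $\mathbf U_j$, let $v_g=(-\mathbf Y^\top g/M,\ g/d^2)$. Then $\|v_g\|_1\le1/d$. A row of block $i$ has inner product $\langle g,\mathbf U_ie\rangle$ with $v_g$, up to a rounding error of $1/(2d)$.

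If $\beta_j=1$, choose $g$ along the far noise. Then $\|\mathbf Av_g\|_p\ge K-1\ge0.95K$.

If $\beta_j=0$, we bound four contributions to $\|\mathbf Av_g\|_p$, for any $g$:

- Block $j$ contributes at most $B^{1/p}$.
- The other near rows contribute at most $\gamma(NB)^{1/p}\le B^{1/p}$.
- The far rows contribute at most $\gamma N^{1/p}HK\le B^{1/p}$.
- The basis vectors and rounding errors contribute at most $1/d+(NB)^{1/p}/(2d)\le B^{1/p}$.

The total is at most $K/5$. Hence $\beta_j=1$ exactly when $\sup_gF(v_g)>0.45K$. □

### C.2 From Updates to Protocols

*Proof of Lemma C.1.* Consider an update in block $j$. Fix $\mathbf Y$, the random string, the position, and the memory before the update. Let $P_0$ and $P_1$ be the distributions of the next memory state $\sigma$ when the row is near and far, respectively.

After position $i_j$, use independent randomness to *flag* block $j$ with probability $\min(P_0(\sigma),P_1(\sigma))/P_{\beta_j}(\sigma)$. Flags are used only in the analysis. Let $\mathcal E_j$ be the event that no block before $j$ is flagged. Let $\mathcal F_j$ be the event that block $j$ is the first to be flagged.

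**Flags are rare.** Condition on $\mathbf Y$, the random string, $i_j$, and all earlier rows and flags. The bit $\beta_j$ is still uniform. For either value of the bit, the joint probability of that value, a state $\sigma$, and a flag is $\frac12\min(P_0(\sigma),P_1(\sigma))$. Thus the bit remains uniform given $\sigma$ and a flag. Later rows do not depend on it. On $\mathcal F_j$, the rule of Lemma C.2 therefore gets $\beta_j$ wrong with probability $\frac12$. It follows that
$$\sum_j\Pr[\mathcal F_j]\le2\delta.\tag{6}$$

For $i\in[B]$, generate the blocks before $j$ as usual, followed by $i-1$ near rows of block $j$. Define, for the next update,
$$o_{j,i}=\mathbb E\Big[\mathbf 1_{\mathcal E_j}\sum_\sigma\min(P_0(\sigma),P_1(\sigma))\Big].$$
Then $\Pr[\mathcal F_j]=\frac1B\sum_io_{j,i}$.

**The protocol.** Fix $j$ and $i$, and temporarily drop the conditioning on $\mathbf Y$. Make public the random string, the matrix $\mathbf Y^\perp=(\mathbb I-\mathbf U_j\mathbf U_j^\top)\mathbf Y$, and all randomness other than $\mathbf Y$ used for the earlier rows and flags. Bob holds $\mathbf U_j^\top\mathbf Y$, which is independent of the public data and has density at most $L^{-rk}$. Alice holds $x$ and $z=\mathbf U_j^\top\mathbf Yx+e$.

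Alice can form the row, because $\mathbf Yx+\mathbf U_je=\mathbf Y^\perp x+\mathbf U_jz$. She rejects if the row is out of range or $|z|>M$. Bob knows $\mathbf Y$. If $\|\mathbf Y\|_F>dL$, he answers arbitrarily and rejects at the end. Otherwise he reconstructs the memory and the earlier flags.

The players simulate the update. Each message from Alice starts with two bits, meaning read, write, finish or reject. For a read, she sends the address and Bob returns the word. For a write, she sends the address and the word. She rejects if the next operation would make the update heavy. When she finishes, Bob knows the new state $\sigma$. He accepts if $\mathcal E_j$ holds and $P_1(\sigma)\le P_0(\sigma)$.

At an accepting leaf, $R+W\le rd(\log M)/w$. The last condition in (1) then gives
$$a_\tau+\frac{b_\tau}r\le\Big(\frac Rr+W\Big)w+(R+W)\log(8S)+3\le\Big(1-\frac{3\eta}4\Big)d\log M+3.$$
On the other hand, $80Kd^4\le n^7\le M^{\eta/4}$ and $k\ge(1-\eta/4)d$. So $k\log\frac L{80K}\ge(1-\eta/2)d\log M$. Since $r+7\le\eta d/4$, condition (3) holds.

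Apply Theorem 3.1, average over the public data, and divide by $\Pr[\|\mathbf Y\|_F\le dL]\ge3/4$. Under the conditioned distribution, we get
$$\Pr_{\rm near}[\text{accept}]\le\Lambda\Pr_{\rm far}[\text{accept}]+0.02,$$
and Alice's range checks never fail.

**Counting light updates.** Split $o_{j,i}=o'+o''$, where $o'$ comes from states with $P_1\le P_0$. Then $\Pr_{\rm far}[\text{accept}]\le o'$. In the near case, the probability that the update is light, $\mathcal E_j$ holds, and Bob rejects is at most $o''$. Using $\Lambda\ge1$ and (6), we obtain
$$\Pr[\text{update }(j,i)\text{ is light}\mid\beta_j=0]\le\Lambda o_{j,i}+0.02+2\delta.$$
By (6), the average of the right side over $j$ and $i$ is at most $2\delta\Lambda/N+0.02+2\delta<\frac12$. Since $\Pr[\beta_j=0]=\frac12$, the expected number of heavy updates is at least $NB/4$. Some fixed stream attains this bound. □

### C.3 Choosing the Parameters

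*Proof of Theorem 1.2.* We have $\lambda\ge6$, $H\le360\lambda\le\lambda^5$ and $d'\ge\eta d/8$. Choose
$$N=\max\{1,\lfloor D\lambda^{-10p}\rfloor\},\qquad B=\lfloor(m-d)/N\rfloor.$$
Then $D\lambda^{-11p}\le N\le D$, $N^{1/p}\le d$, $B\ge1$ and $NB\ge m/4$.

If $N=1$ or $p\le2$, then $Nr\le d'$, and we can take $\gamma=0$. Otherwise Lemma A.4 gives $\gamma\le24\sqrt{\lambda/d}$, so
$$\gamma N^{1/p}\le24\lambda^{-9.5}\le\frac1{20H}.$$
Finally, $K\le\lambda^{13}(m/D)^{1/p}$. The hypothesis on $m$ yields
$$10\delta\Lambda=10\delta H^{Q+2}K^Q\le\lambda^{18Q+12}\,\delta\,(m/D)^{Q/p}\le D\lambda^{-11p}\le N.$$
Lemma C.1 gives at least $m/16$ heavy updates. □

*Proof of Theorem 1.4.* Take $\eta=\frac12$. Every update with $R/(Q+1)+W\le d/4$ is light. Condition (1) holds for each choice of $Q$ below.

For part 1, let $m=D\,\mathrm{polylog}(d)$ be at least $2D$ and more than $16$ times the size of the filter. Take $Q=\lfloor c\log d/\log\log d\rfloor$ for a small constant $c$. Then $(m/D)^{Q/p}\lambda^{18Q+23p}=(\log d)^{\mathcal O(Q)}\le D$. Theorem 1.2 shows that the time must exceed $(Q+1)d/4$.

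For part 2, it suffices to find $n/16$ heavy updates in expectation. At least $n/32$ of them do not store their row, and each of those reads more than $(Q+1)d/8$ cells. If $p<\infty$ and $\delta=0$, apply Theorem 1.2 with $m=n$ and $Q=\lfloor d/8\rfloor-8$.

If $p=\infty$, take $r=\lfloor cd^{1/3}/\log d\rfloor$. Here $K=20$ and $H=\mathcal O(r\log d)$. Let $N=\lceil\Lambda\rceil$, so that $\ln N=\mathcal O(r\log d)$. Lemma A.4 gives
$$\gamma H=\mathcal O\big((r\log d)^{3/2}/\sqrt d\big)\le1/20$$
for small $c$. Since $n\ge8^d$, the choice $B=\lfloor(n-d)/N\rfloor$ has $NB\ge n/4$. Lemma C.1 completes the proof. □

## D ANALYSIS OF THE CRUDE SAMPLER

We use the parameters of Section 4. If $\alpha T\ge n$, the bound in Theorem 1.3 allows us to keep every row. We therefore assume $\alpha T<n$. Zero rows are ignored.

### D.1 The Ideal Sampler

We first analyze the *ideal* run of Algorithm 1, in which every row passes and Step 4 is omitted. This run is independent of the Gaussian vectors. Let $\mathbf P_t$ be the matrix after row $a_t$, let $\chi_t=\mathbf 1[u_t<\pi_t]$, and write
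$$s_t=a_t^\top\mathbf P_{t-1}^{-1}a_t,\qquad\mathbf G_t=\omega_t^{1-2/p}a_ta_t^\top,\qquad\mathbf\Sigma_t=\mathbf P_0+\sum_{i\le t}\mathbf G_i.$$
Then $\mathrm{tr}(\mathbf P_{t-1}^{-1}\mathbf G_t)\ge\omega_t$, with equality if $\omega_t<1$.

The matrices $\mathbf G_t$ depend on earlier samples. We handle this with the potential argument of Goranci et al. (2026).

**Lemma D.1.** *With probability at least $1-\delta/10$, we have $\mathbf P_t\preceq3\mathbf\Sigma_t$ for all $t$.*

*Proof.* Let
$$\Phi_t=\mathrm{tr}\exp\!\Big(\tfrac\alpha3\mathbf\Sigma_t^{-1/2}(\mathbf P_t-2\mathbf\Sigma_t)\mathbf\Sigma_t^{-1/2}\Big),$$
and stop at the first violation. The matrix $\mathbf\Sigma_t$ is determined before $u_t$ is drawn. Changing the normalization from $\mathbf\Sigma_{t-1}$ to $\mathbf\Sigma_t$ is a congruence by a contraction. By Courant–Fischer, each new eigenvalue is at most the maximum of zero and the corresponding old one. This change increases the potential by at most $d$.

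It remains to add the normalized increment $(\chi_t/\pi_t-2)\mathbf G_t$. If $\pi_t=1$, it is negative semidefinite. Otherwise $\mathbf G_t/\pi_t\preceq\mathbf P_{t-1}/\alpha\preceq3\mathbf\Sigma_t/\alpha$. The increment in the exponent then has the form $\mathbf X-2\mathbb E\mathbf X$ with $0\preceq\mathbf X\preceq\mathbb I$. Since $\ln\mathbb Ee^{\mathbf X}\preceq(e-1)\mathbb E\mathbf X$, Theorem A.2 shows that it does not increase the expected potential.

The stopped potential thus has mean at most $d(n+1)$. It exceeds $e^{\alpha/3}$ at a violation, so Markov's inequality proves the claim. □

We next bound the total weight and establish correctness.

**Lemma D.2.** *With probability at least $1-3\delta/10$, we have $d+\sum_t\omega_t\le T$ and the ideal run outputs a $(1+\varepsilon)$-embedding.*

*Proof.* Work on the event of Lemma D.1. Let $J=\mathrm{tr}\,\mathbf P_n$ and $\rho=M\sqrt d$. If $p\ge2$ or $\omega_t=1$, then $\mathrm{tr}\,\mathbf G_t\le\rho^2$. Otherwise, $s_t\ge|a_t|^2/J$ gives $\mathrm{tr}\,\mathbf G_t\le\rho^pJ^{1-p/2}$. When $J\ge\rho^2$, both bounds are at most $\rho\sqrt J$, and hence $J\le3(n+1)\rho\sqrt J$. In all cases, $J\le9(n+1)^2\rho^2$.

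Step $t$ multiplies $\det\mathbf P$ by at least $1+\chi_t\omega_t/\pi_t$, and $\omega_t/\pi_t\le1$. Therefore
$$\sum_t\frac{\chi_t\omega_t}{\pi_t}\le\log\frac{\det\mathbf P_n}{\det\mathbf P_0}=\mathcal O(d\log(nM\kappa)).$$
Fact A.1 gives $d+\sum\omega_t\le T$, except with probability $\delta/10$.

Now fix all the $u_t$, which fixes the weights. Let $\mathbf A'$ be $\mathbf A$ with the rows of $\mathbb I/(n\kappa)$ prepended, each of weight $1$. If $\omega_t<1$, the leverage score in Theorem A.3 is
$$\mathrm{tr}(\mathbf\Sigma_n^{-1}\mathbf G_t)\le3\,\mathrm{tr}(\mathbf P_{t-1}^{-1}\mathbf G_t)=3\omega_t.$$
For rows of weight $1$, the hypothesis is automatic. The $u_t'$ are independent, so the theorem applies with accuracy $\varepsilon/2$ and failure probability $\delta/10$.

The prepended rows are kept without rescaling. After removing them, the error in $\|\mathbf Av\|_p^p$ is at most $\frac\varepsilon2\big(\|\mathbf Av\|_p^p+\|v/(n\kappa)\|_p^p\big)$. It suffices to consider $v$ in the row space of $\mathbf A$. The nonzero singular values of this integer matrix are at least $1/\kappa$, so $\|v\|_p\le\sqrt{dn}\,\kappa\|\mathbf Av\|_p\le n\kappa\|\mathbf Av\|_p$. The error is at most $\varepsilon\|\mathbf Av\|_p^p$. □

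### D.2 The Gaussian Tests

*Proof of Theorem 1.3.* Evaluate the tests along the ideal run. Put
$$\sigma_t=\omega_t^{1/p}=\min(1,\sqrt{s_t}),\qquad Z_t=\max_i\mathrm{dist}\big(\langle\mathbf P_{t-1}^{-1/2}g_i,a_t\rangle,\mathbb Z\big),\qquad\iota=\frac\delta{20n\alpha}.$$
Since $a_t$ is integral, reduction modulo one does not affect $Z_t$. Truncation gives $|\widetilde Z_t-Z_t|\le dM2^{-w}\le\iota/K$, because $dK/\iota\le2400n^4/\delta^2\le(n/\delta)^5$.

**Missed rows.** Given the ideal run, the $Q$ inner products for row $t$ are independent $\mathcal N(0,s_t)$ variables. Modulo one, each has density at most $1+(2\pi s_t)^{-1/2}\le1.5/\sigma_t$. Hence
$$\Pr[Z_t<2\sigma_t/K]\le(6/K)^Q.$$
If $\omega_t\ge\iota$ and $Z_t\ge2\sigma_t/K$, then $(K\widetilde Z_t)^p\ge\omega_t$. In that case the row passes whenever the ideal run uses it.

The ideal run uses row $t$ with conditional probability at most $2\alpha\omega_t$. So the probability of missing a used row while the cumulative weight is at most $T$ is at most
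$$2\alpha T(6/K)^Q+2n\alpha\iota=\delta/5.$$

**Passing rows.** Let $\Gamma=\Theta(\sqrt{\log(n/\delta)})$ be sufficiently large. Except with probability $\delta/10$, Gaussian tail bounds give $Z_t\le\Gamma\sigma_t$ for all $t$. Row $t$ can then pass only if
$$\min(u_t,u_t')<2^p\alpha\big((K\Gamma)^p\omega_t+\iota\big).$$
Apply Fact A.1 to the indicators of these events. Except with probability $\delta/10$, whenever $\sum\omega_t\le T$ the number of passing rows is
$$\mathcal O\big(\alpha T(K\Gamma)^p\big)=D\,(D/\delta)^{p/Q}\,\mathrm{polylog}(nM\kappa/\delta).$$
Choose the cap $m$ just above this bound. By Lemma D.2, with probability at least $1-\delta$ the algorithm agrees with the ideal run and is correct.

**Implementation.** The memory holds the $Qd$ test coordinates and the passing rows with their indices. On a passing row, the algorithm recomputes $\mathbf P$ from this list and the random string. On any other row $a$, it reads only the $Q\cdot\mathrm{nnz}(a)$ test coordinates that it needs. □

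Combining the two bounds gives the main theorem.

*Proof of Theorem 1.1.* Let $Q=\lfloor q\rfloor$. The upper bound follows by storing the stream or, if $Q\ge1$, from Theorem 1.3 with $\varepsilon=\frac12$ and $\kappa=nM$. Both use $\mathcal O(nd)\le S$ cells.

For the lower bound, let $\eta=\frac12\big(1-\frac q{Q+1}\big)$. For large $C$ and $d$, condition (1) holds and $w\le(1+\eta)\log M$. An update with at most $qd$ reads and no writes is light, since $(1-2\eta)(1+\eta)\le1-\eta$. Also, $\lambda=\mathcal O(\log d)$.

If $Q=0$, Theorem 1.2 applies with $m=n$. Otherwise it applies with
$$m=\min\left\{n,\ \left\lfloor D\big(D\lambda^{-18Q-23p}/\delta\big)^{p/Q}\right\rfloor\right\},$$
which is at least $2D$ for large $d$. In both cases the filter has size at least $m/16$. □
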